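# An Additive Quasi-Polynomial Approximation Scheme for Planar Competitive Facility Location with Queues and Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm opens facilities and sets their service rates under a budget. Its facilities and those of its competitors are queues, and users reach a logit or Wardrop equilibrium with respect to travel time, waiting time and balking probability. Suppose that travel times come from a planar network or from the Euclidean plane, and that the numerical data are polynomially bounded. We prove that, for every fixed ε > 0, a design whose market share is within an additive ε of the optimum can be computed in deterministic quasi-polynomial time. The number of facilities and the strength of congestion are unrestricted, and the budget is respected exactly. For some fixed ε, the same task is NP-hard in three-dimensional Euclidean space. The proof rests on a separator theorem for logit flows: after a few facilities are removed, a planar market can be split so that the flows between its two sides are dominated by a rank-one matrix of small total weight.

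**Keywords:** Location, bilevel programming, equilibrium, queueing, approximation scheme, planar separator.

## 1 Introduction

### 1.1 Contribution of this paper

[Dan and Marcotte, 2019] introduced a bilevel model in which a firm chooses locations and service rates, anticipating the equilibrium of users who dislike travelling, waiting and being turned away. They sought near-optimal designs in two ways. The first is a mixed integer linear program, which has an error bound for infinite buffers but no subexponential bound on its running time. The second is a fast surrogate, whose ratio to the optimum they showed to be unbounded. Whether near-optimality can be guaranteed without exponential effort was left unanswered.

For arbitrary travel times it cannot be guaranteed efficiently, since the model contains maximum coverage. Location problems are usually posed on a map, however, and we show that this changes the answer. Our results are the following.

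- **An approximation scheme for the complete model.** On planar networks and in the Euclidean plane, we compute a feasible design that serves at least OPT − εD users, where D is total demand. The running time is quasi-polynomial for polynomially bounded data (Theorem 2). The result covers logit and Wardrop users, continuous rates, balking and congested competitors. Infinite buffers are allowed if the competitors can serve the whole demand.
- **A limit on the dimension.** The same guarantee is NP-hard to obtain in ℝ³ (Theorem 3).
- **A general tool.** The scheme follows from a theorem on choosing row and column multipliers for a planar logit kernel (Theorem 1).
- **Two further applications**, again for planar instances with polynomially bounded data. The additive guarantee extends to pricing and elastic demand when buffers are finite. The classical logit maximum capture problem, without queues, admits a (1 − ε)-approximation in quasi-polynomial time (Corollaries 1 and 2).

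The exponent in the running time is large. These are results on the complexity of the problem, and we do not propose them as a practical method.

Section 1.2 reviews related work. Section 2 presents the model and its reformulation, Section 3 the algorithm, and Section 4 the hardness result and the applications. Section 5 lists open questions. Proofs are gathered in Appendix B.

### 1.2 Literature review

Competitive location with queues and logit users goes back to [Marianov et al., 2008], who used metaheuristics. [Dan and Marcotte, 2019] added service rate decisions and the throughput objective. [Dan et al., 2020] added prices, and [Dan et al., 2021] developed an exact branch-and-bound framework. We know of no earlier approximation scheme for these models on planar instances.

Without queues, market share is submodular, and the greedy algorithm achieves the ratio 1 − 1/e under a cardinality constraint [Dam et al., 2022]. Approximation schemes are known for geometric maximum coverage [Chaplick et al., 2018] and for uncapacitated facility location on planar graphs [Cohen-Addad et al., 2019]. In those problems users do not affect one another. Here a new facility relieves a competitor, which then draws users from another competitor, and the effect can cross the whole network. A logit user also visits every facility with positive probability, so the graph of flows is complete bipartite.

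The closest techniques are the Voronoi separators of [Marx and Pilipczuk, 2015] and their sampled version in [Pilipczuk et al., 2020]. The latter follows the recursive approach to geometric packing of [Adamaszek et al., 2019]. We borrow from these works the idea of sampling an unknown solution, cutting along the Voronoi diagram of the sample, and discarding the objects in conflict with the cut. In packing problems the two sides are then independent. In our problem a constant fraction of the demand may still cross the cut, and the competitors' facilities cannot be discarded at will. Propositions 6 and 4 deal with these two obstacles.

Three other ideas are borrowed. Enumerating small samples to handle dense bilinear interactions is due to [Arora et al., 1999] and [Lipton et al., 2003]. The quantity bounded in Proposition 6 is a total sensitivity in the sense of [Langberg and Schulman, 2010]. The moment curve was used for hardness in low dimension by [Cohen-Addad et al., 2018].

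## 2 The model

### 2.1 Preliminaries

A *planar network* is a strongly connected digraph with nonnegative arc lengths whose underlying undirected graph is planar. Let t(x,y) be its shortest path distance. Demand nodes i ∈ I, candidate sites j ∈ J₁ and competitors j ∈ J_c ≠ ∅ are placed at vertices. We call the elements of J = J₁ ∪ J_c *facilities*, and those of I ∪ J *terminals*. The number n ≥ 3 bounds both the number of vertices and the number of terminals. In a Euclidean instance, terminals are points and t is the Euclidean distance. Node i has demand d_i > 0, and D = Σ d_i.

Each open facility is an M/M/1/K queue. With arrival rate λ, service rate μ and ρ = λ/μ, its balking probability, time in system and throughput are

$$p_K=\frac{\rho^K}{\sum_{a=0}^{K}\rho^a},\qquad w=\frac1\mu\cdot\frac{\sum_{a=0}^{K-1}(a+1)\rho^a}{\sum_{a=0}^{K-1}\rho^a},\qquad \bar\lambda(\lambda,\mu)=\lambda(1-p_K).\tag{1}$$

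For K = ∞ we have p_K = 0 and w = 1/(μ − λ), with w = ∞ if λ ≥ μ. The *delay* is φ(λ,μ) = αw + βp_K.

The competitors' rates are fixed. A *design* opens a set of sites and gives them positive rates. It is feasible if the sum of c_f + c_μ μ_j over its open sites is at most B. Let J\* be the set of all open facilities. For a vector p of delays, the logit loads are

$$X_j(p)=\sum_{i\in I}d_i\,\frac{e^{-\theta(t(i,j)+p_j)}}{\sum_{k\in J^*}e^{-\theta(t(i,k)+p_k)}}.\tag{2}$$

The equilibrium satisfies λ = X(p) with p_j = φ(λ_j,μ_j). Its flows minimize

$$\sum_{i,j}t(i,j)x_{ij}+\sum_j\int_0^{\lambda_j}\varphi(q,\mu_j)\,dq+\frac1\theta\sum_{i,j}x_{ij}\ln\frac{x_{ij}}{d_i}\tag{3}$$

over all assignments of the demand [Fisk, 1980]. For θ = ∞ the last term is dropped, which gives the Wardrop equilibrium.

The firm maximizes the total throughput of its sites over feasible designs. These are problems (P) and (P\*) of [Dan and Marcotte, 2019]. We denote the supremum by OPT.

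We make the following standing assumptions.

i. α > 0, β ≥ 0, c_f ≥ 0, c_μ > 0, 0 < θ ≤ ∞ and 2 ≤ K ≤ ∞.

ii. If K = ∞, the competitors' total service rate exceeds D.

iii. Every finite numerical datum is a multiple of 1/U and has absolute value at most U, for an integer U.

The data are *polynomially bounded* if U ≤ n^{O(1)}. Throughout, 0 < ε ≤ 1/2. A quantity is *moderate* if it is at most (nU/ε)^{O(1)}.

### 2.2 A scaling model

Let θ be finite and put κ(x,y) = e^{−θt(x,y)}. Then

$$\kappa(x,y)\ge\kappa(x,s)\,\kappa(s,y),\tag{4}$$

with equality when s lies on a shortest path from x to y.

Logit flows are obtained by scaling the rows and columns of κ. We take the multipliers as decision variables and replace the equilibrium conditions by penalties.

In a *scaling problem*, each terminal τ has a finite menu of options. An option specifies a multiplier z_τ ≥ 0, a target q_τ ≥ 0, a reward g_τ and a nonnegative integer cost. Each facility has a *null option*, with multiplier and cost zero. A *selection* picks one option per terminal, and is feasible if its cost is within a given integer budget. Its loads and its value are

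$$\ell_i=z_i\sum_{j\in J}\kappa(i,j)z_j,\qquad \ell_j=z_j\sum_{i\in I}\kappa(i,j)z_i,\qquad \mathrm{val}=\sum_{\tau\in I\cup J}\bigl(g_\tau-|\ell_\tau-q_\tau|\bigr).\tag{5}$$

The *exposure* of facility j is ℓ_j plus the decrease, if any, of its own term in (5) when it switches to its null option. The exposure of a selection is the sum of the exposures of the facilities.

Switching a set of facilities to null leaves the loads of the other facilities unchanged. It lowers the loads of the demand nodes by the total load of that set. The value therefore drops by at most the exposure of the set.

We now define the scaling problem associated with (P). Let λ⁰ be the equilibrium of the market before the firm enters, and put

$$z_k^0=e^{-\theta\varphi(\lambda_k^0,\mu_k)}\ \ (k\in J_c),\qquad Z_i^0=\sum_{k\in J_c}\kappa(i,k)z_k^0,\qquad z_i^0=d_i/Z_i^0 .$$

Let γ be the grid step given by Proposition 3 below. Targets q range over the multiples of γ in [0,D] for which the delay is finite.

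- **Site j.** For each target q and each positive multiple μ ≤ B/c_μ of γ, there is an option with multiplier e^{−θφ(q,μ)}, reward λ̄(q,μ) and cost c_f + c_μ μ. The null option has target and reward zero.
- **Competitor k.** For each target q there is an option with multiplier e^{−θφ(q,μ_k)}. The null option has target λ_k⁰. Rewards and costs are zero.
- **Demand node i.** The multipliers are z_i⁰e^{−aε} for a = 0, 1, …, ⌈ε⁻¹ ln(n/Z_i⁰)⌉. The target is d_i. Rewards and costs are zero.

Costs are counted in units of γ/U, so they are integers.

A selection may thus ignore a competitor by paying that competitor's load before entry. The bound z_i ≤ z_i⁰ is what makes this payment sufficient.

### 2.3 Properties of the model

The first property says that errors in the equilibrium equations are never amplified, however strong the congestion.

**Proposition 1.** *Fix a design and a finite θ, with equilibrium λ. Let q ≥ 0 be any vector of loads whose delays p_j = φ(q_j,μ_j) are finite. Then ‖λ − q‖₁ ≤ ‖X(p) − q‖₁.*

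The second is a standard monotonicity property. A version for another client model appears in [Krogmann et al., 2023].

**Proposition 2.** *For finite θ, closing some of the firm's sites does not decrease the load of any facility that remains open.*

**Proposition 3.**

*(a) The delay φ is nondecreasing in λ. The throughput λ̄ is nondecreasing and 1-Lipschitz in each argument.*

*(b) There is a moderate θ ≥ 1 such that the logit and Wardrop throughputs of every feasible design differ by at most εD.*

*(c) Let θ and 1/θ be moderate. There is a moderate integer 1/γ, with nγ ≤ εD, such that the following holds for every feasible design whose rates are all at least εD/n. All equilibrium delays are moderate. Rounding the loads and the firm's rates down to multiples of γ changes each delay by at most ε/θ.*

In particular, the menus of Section 2.2 have moderate size.

**Proposition 4.** *Let θ and 1/θ be moderate, and consider the scaling problem associated with (P).*

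*(a) The rates of a feasible selection form a feasible design whose throughput is at least the value of the selection.*

*(b) For every feasible design of throughput T, there is a feasible selection of value at least T − 12εD and exposure at most 5D.*

## 3 Algorithms

We solve a general scaling problem on a planar network by splitting the terminals recursively. Let L bound the menu sizes and the budget. For weights m_τ, write m(A) = Σ_{τ∈A} m_τ.

### 3.1 A separator for logit flows

We start with a form of the Voronoi separator of [Marx and Pilipczuk, 2015], for which we give a short proof. In a rooted forest, the *root path* of a vertex is the path from that vertex to its root.

**Proposition 5.** *Consider a planar graph with nonnegative vertex weights and a rooted spanning forest with at most r roots. There are at most 42√r root paths whose removal leaves components that each have at most half the total weight.*

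Let A be a set of at least two terminals. A *cut* of A consists of a partition A = A₁ ∪ A₂ with |A₁|, |A₂| ≤ 2|A|/3, and of numbers h_τ > 0 for τ ∈ A, such that

$$\kappa(i,j)\le h_ih_j\quad\text{whenever demand node } i \text{ and facility } j \text{ are on opposite sides.}\tag{6}$$

The crossing flows are then dominated by the rank-one matrix with entries (z_i h_i)(z_j h_j). The next result bounds the weight of that matrix, independently of θ. For 0 < δ < 1, put

$$r=\left\lceil\bigl(42\ln(2n)/\delta\bigr)^2\right\rceil,\qquad \Gamma=84\sqrt r\,(1+\log_2 n).$$

**Proposition 6.** *For every A, a list of (nL)^{O(Γ)} cuts of A with the following property can be generated in (nL)^{O(Γ)} operations. Take any selection, and any positive integer weights m_τ of total at most 2n such that m_j ≥ ℓ_j for all facilities. Then there are a cut in the list and a set Δ ⊆ A of facilities such that*

$$m(\Delta)\le\delta\,m(A),\qquad \sum_{\tau\in A\setminus\Delta}z_\tau h_\tau\le 2\sqrt{\Gamma\,m(A)}.\tag{7}$$

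### 3.2 A dynamic program

Fix the parameters

$$H=\lceil\log_{3/2}n\rceil,\qquad \delta=\frac{\varepsilon}{4H},\qquad \eta=\frac{\varepsilon}{72\,\Gamma H(H+1)},\qquad N=\left\lceil\frac{8\ln(4n)}{\eta^2}\right\rceil .$$

A *hierarchy* splits I ∪ J down to single terminals, using cuts from the lists of Proposition 6. The sets that arise are its *clusters*. Its depth is at most H. For a cut C, let A_C be the cluster that it splits and h^C its numbers.

For s ∈ A_C, define a vector e_s^C indexed by τ ∈ A_C as follows. If {s,τ} consists of a demand node i and a facility j on opposite sides of C, then e_s^C(τ) = κ(i,j)/(h_i^C h_j^C). Otherwise e_s^C(τ) = 0. By (6), all entries lie in [0,1].

Given a selection, the *signal* of a cluster A ⊆ A_C is

$$\sigma^C_A=\sum_{s\in A}z_s\,h^C_s\,e^C_s .$$

Each pair of terminals is separated by exactly one cut of the hierarchy. Hence

$$\ell_\tau=z_\tau\sum_{C:\ \tau\in A_C}h^C_\tau\,\sigma^C_{A_C}(\tau).\tag{8}$$

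The algorithm replaces signals by short descriptions. A *sketch* for C consists of an *allowance* b, which is a multiple of 1/n in [0, 3√(2Γn)], and a multiset S of at most N terminals of A_C. It represents the vector (b/N) Σ_{s∈S} e_s^C.

A *certificate* consists of a feasible selection, a hierarchy, and a sketch for every cut C and every cluster A ⊆ A_C. We write b_A^C for the allowance of that sketch and σ̃_A^C for the vector that it represents. Omitting the superscript C, the sketches must pass two tests:

1. If A is split into A₁ and A₂, then b_{A₁} + b_{A₂} = b_A and ‖σ̃_A − σ̃_{A₁} − σ̃_{A₂}‖_∞ ≤ ηb_A.
2. If A is a single terminal, then ‖σ̃_A − σ_A‖_∞ ≤ ηb_A.

The estimated load and the tolerance of terminal τ are

$$\tilde\ell_\tau=z_\tau\sum_{C:\ \tau\in A_C}h^C_\tau\,\tilde\sigma^C_{A_C}(\tau),\qquad E_\tau=(H+1)\,\eta\,z_\tau\sum_{C:\ \tau\in A_C}h^C_\tau\,b^C_{A_C}.$$

The *score* of the certificate is Σ_τ (g_τ − |ℓ̃_τ − q_τ| − E_τ).

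**Proposition 7.** *The value of the selection in a certificate is at least the score. A certificate of maximum score, if any certificate exists, can be found in (nL)^{O(ε⁻⁴ log¹² n)} arithmetic operations.*

**Proposition 8.** *If a feasible selection has value V and exposure at most n, then some certificate has score at least V − εn.*

Given W > 0, multiply all targets, all rewards and the multipliers of the demand nodes by n/W. This multiplies values and exposures by n/W. Propositions 7 and 8 then give the following.

**Theorem 1.** *Consider a scaling problem on a planar network and a number W > 0. Suppose that some feasible selection has exposure at most W, and let V be the largest value of such a selection. A feasible selection of value at least V − εW can be found deterministically in (nL)^{O(ε⁻⁴ log¹² n)} arithmetic operations.*

Together with Proposition 4, this yields the main result.

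**Theorem 2.** *Under assumptions i–iii, on a planar network or in the Euclidean plane, a feasible design of throughput at least OPT − εD can be computed deterministically in time*

$$(nU/\varepsilon)^{O(\varepsilon^{-4}\log^{12}n)}.$$

*This holds for both logit and Wardrop users.*

For polynomially bounded data, the time remains quasi-polynomial when ε = 1/log^{O(1)} n. A relative error of any fixed size is therefore also achieved whenever the optimal market share is at least 1/log^{O(1)} n.

## 4 Limits and further applications

The scheme does not extend to the next dimension, unless NP has quasi-polynomial algorithms.

**Theorem 3.** *There is a constant ε₀ > 0 such that it is NP-hard to find a feasible design of throughput at least OPT − ε₀D for Euclidean instances in ℝ³ with polynomially bounded data. This holds for every fixed K with 2 ≤ K ≤ ∞, both for Wardrop users and for logit users with θ in the input.*

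Variable demand and location-dependent prices were proposed as extensions by [Dan and Marcotte, 2019]. To include them, give each site a list of at most U *modes*, one of which is chosen if the site opens. A mode specifies a nonnegative fee that is added to the delay, a margin in [0,1] per user served, and its own costs c_f and c_μ. Each demand node may also have an outside option of constant nonnegative disutility. The firm maximizes its total margin under the budget.

**Corollary 1.** *For finite K, Theorem 2 holds for this extended model, with total margin in place of throughput.*

The classical *maximum capture problem* has no queues and a finite θ. Sites have individual costs, and a set S of sites within the budget captures

$$\sum_i d_i\,\frac{Z_i}{Z_i+o_i},\qquad\text{where } Z_i=\sum_{j\in S}\kappa(i,j),\quad o_i=\sum_{k\in J_c}\kappa(i,k).$$

Here the error can be made relative.

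**Corollary 2.** *Under assumption iii, the maximum capture problem on a planar network has a (1 − ε)-approximation with the running time of Theorem 2.*

## 5 Conclusion and extensions

On planar instances with polynomially bounded data, the optimal market share of a firm facing selfish users and congested competitors can be approached to any fixed additive accuracy in quasi-polynomial time. In three dimensions this is NP-hard.

Three questions remain open. The first is whether polynomial time suffices in the plane. The second is whether the dependence on U can be reduced to a dependence on log U. The third is whether a relative error can be guaranteed when the competitors are congested and the optimal share is very small. Our error is proportional to all the flow in the market, including the competitors' flow, so this last question requires a different argument.

## A Notation

| Symbol | Meaning |
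|---|---|
| I, J₁, J_c | demand nodes, candidate sites, competitors |
| λ, μ, φ, λ̄ | arrival rate, service rate, delay, throughput |
| κ | logit kernel e^{−θt} |
| z, q, g, ℓ | multiplier, target, reward and load in a selection |
| m | integer weights that bound the exposures |
| h | the numbers of a cut, see (6) |
| σ, σ̃, b | signal, sketched signal, allowance |

## B Proofs

### Proposition 1

*Proof.* By (2), the total load of a set of facilities cannot increase when the delays weakly rise on that set and weakly fall outside it.

Let S = {j : λ_j > q_j}. The equilibrium delays are at least p on S and at most p outside S. Hence λ(S) ≤ X(p)(S). Both vectors sum to D, so the reverse inequality holds on the complement of S. Therefore

$$\|\lambda-q\|_1=\sum_{j\in S}(\lambda_j-q_j)+\sum_{j\notin S}(q_j-\lambda_j)\le\sum_{j\in S}(X_j(p)-q_j)+\sum_{j\notin S}(q_j-X_j(p))\le\|X(p)-q\|_1 .\qquad\square$$

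### Proposition 2

*Proof.* Let S be the set of remaining facilities whose load strictly decreases. Delays weakly fall on S. They weakly rise elsewhere, if a closed site is regarded as having infinite delay. By (2), the total load of S does not decrease. So S is empty. □

### Proposition 3

*Proof.* (a) The case K = ∞ is immediate. For finite K, write w = ω(ρ)/μ. Differentiating (1) gives

$$\omega'(\rho)=\frac{\sum_{0\le a<b<K}(b-a)^2\rho^{a+b-1}}{\bigl(\sum_{a<K}\rho^a\bigr)^2},\qquad p_K'(\rho)=\frac{\sum_{a<K}(K-a)\rho^{K+a-1}}{\bigl(\sum_{a\le K}\rho^a\bigr)^2}.$$

Every power of ρ in a numerator also occurs in the expanded denominator. Thus 0 ≤ p_K′ ≤ K² and ω′ ≤ K⁴. Keeping the term (a,b) = (0,1) when ρ ≤ 1, and the term (K−2, K−1) when ρ ≥ 1, gives

$$\omega'(\rho)\ge\min(1,\rho^{-2})/K^2 .\tag{9}$$

In particular φ is nondecreasing in λ.

We also have λ̄ = λ(1 − p_K) = μ(1 − p₀), where p₀ = 1/Σ_{a≤K} ρ^a decreases in ρ. The first expression gives ∂λ̄/∂λ ≤ 1 and ∂λ̄/∂μ ≥ 0. The second gives ∂λ̄/∂λ ≥ 0 and ∂λ̄/∂μ ≤ 1.

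(b) By (9), ∂φ/∂λ ≥ α/(K² max(μ,D)²) for λ ≤ D. For K = ∞ we have ∂φ/∂λ ≥ α/μ². All feasible rates are at most U². So the first two terms of (3) are strongly convex in the loads, with a modulus c that does not depend on the design and for which 1/c is moderate.

The last term of (3) lies in [−D ln n/θ, 0]. The logit and Wardrop loads therefore satisfy

$$\tfrac c2\,\|\lambda^\theta-\lambda^\infty\|_2^2\le D\ln n/\theta .$$

A moderate θ makes their ℓ₁ distance at most εD, and (a) gives the claim.

(c) Let μ_min = min(εD/n, 1/U), a lower bound on the rate of every open facility. For finite K, the derivative bounds above show that φ and its gradient are moderate on λ ∈ [0,D], μ ≥ μ_min/2. This proves the claim in that case.

Let K = ∞. By assumptions ii and iii, some competitor has spare rate at least 1/(nU), hence delay at most αnU. Comparing with this competitor in (2), a facility with load at least μ_min/2 has delay at most

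$$\alpha nU+\max t+\theta^{-1}\ln(2D/\mu_{\min}).$$

Every other facility has delay at most 2α/μ_min. So all the numbers 1/(μ_j − λ_j) are moderate. The gradient of φ is then moderate within distance (μ_j − λ_j)/4 of (λ_j,μ_j), which suffices. □

### Proposition 4

*Proof.* (a) Call Σ_τ |ℓ_τ − q_τ| the *residual*. Give each null competitor k the multiplier z_k⁰, keeping its target λ_k⁰. Since z_i ≤ z_i⁰ for all i, its new load satisfies

$$\ell_k\le z_k^0\sum_i\kappa(i,k)z_i^0=\lambda_k^0 .$$

Its own term in the residual falls by exactly ℓ_k. The terms of the demand nodes rise by at most ℓ_k in total. So the residual does not increase.

Now every open facility of the design has multiplier e^{−θp_j}, with p_j = φ(q_j,μ_j). Rescaling each row of the matrix (z_i κ(i,j) z_j) so that it sums to d_i produces the logit flows for p. This changes the entries by Σ_i |ℓ_i − d_i| in total. Hence ‖X(p) − q‖₁ is at most the residual.

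By Proposition 1, ‖λ − q‖₁ is also at most the residual. By Proposition 3(a), the throughput is at least the total reward minus the residual.

(b) Close the sites whose rate is below εD/n. They served at most εD users in total. By Propositions 2 and 3(a), no other site loses throughput.

Let λ be the new equilibrium. Put z_j = e^{−θφ(λ_j,μ_j)} at open facilities, z_j = 0 at closed sites, and z_i = d_i/Z_i with Z_i = Σ_j κ(i,j)z_j. These multipliers reproduce the equilibrium flows. By Proposition 2, λ_k ≤ λ_k⁰ for every competitor, so Z_i⁰ ≤ Z_i ≤ n. Thus z_i is within a factor e^ε of a multiplier in its menu.

Round the rates and the loads down to the grid, and select the corresponding options. The budget is respected. By Proposition 3(c), each flow changes by a factor in [e^{−2ε}, e^{2ε}]. The residual is therefore at most 2(e^{2ε} − 1)D + nγ ≤ 9εD. Rounding lowers the total reward by at most 2nγ ≤ 2εD. The value is at least T − 12εD.

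The exposure is at most the sum of the facility loads, the total reward and Σ_k λ_k⁰. This is at most (e^{2ε} + 2)D ≤ 5D. □

### Proposition 5

*Proof.* We may assume that the graph is simple and has at least three vertices. Add edges to make it a plane triangulation. Let G\* be the graph whose vertices are the triangles, two triangles being joined when they share an edge that is not in the forest.

The graph G\* is planar. It is connected because the forest is acyclic. By Euler's formula, its cycle space has dimension at most r − 1. This dimension cannot increase when taking minors, and it equals (k − 1)² for the k × k grid. So G\* has no k × k grid minor for k = ⌈√r⌉ + 1.

A planar graph with no k × k grid minor has treewidth at most 6k − 5 [Robertson et al., 1994]. Assign the weight of each original vertex to one incident triangle. A central bag of a tree decomposition is then a set Y of at most 6k − 4 ≤ 14√r triangles such that every component of G\* − Y has at most half the weight.

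Let Ω be the union of the root paths of the corners of the triangles in Y. It consists of at most 42√r paths.

We claim that, for x ∉ Ω, all triangles incident to x lie in one component of G\* − Y. Let T_x be the subtree rooted at x. Since x ∉ Ω, no triangle with a corner in T_x belongs to Y. Consider two consecutive triangles around x, sharing an edge f.

- If f is not in the forest, the two triangles are adjacent in G\* − Y.
- Otherwise f joins some y ∈ T_x to its parent, and it is the only forest edge leaving T_y. Every triangle contains zero or two edges leaving T_y, so the duals of these edges form disjoint cycles. The cycle through the dual of f, with that dual edge removed, joins our two triangles in G\*. All its triangles have a corner in T_y, so it avoids Y.

This proves the claim. Adjacent vertices share a triangle. Hence the weight of any component left by removing Ω is assigned within a single component of G\* − Y. □

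### Proposition 6

*Proof.* Break ties between shortest paths by a fixed lexicographic perturbation of the arc lengths. Each ordered pair of vertices then has a *canonical* shortest path, and subpaths of canonical paths are canonical.

**The list.** Enumerate an integer M ∈ [1,2n] and a nonempty family of at most 42√r *labelled paths*. A labelled path Q is given by:

- a vertex x, a facility j, and an option of j with multiplier z_j > 0, the path being the canonical one from x to j;
- a labelling ν of its vertices by integers in [0, log₂ n] that is nondecreasing from j towards x.

A labelling has O(log n) breakpoints, so there are (nL)^{O(Γ)} choices in all. For s ∈ Q put Ẑ_Q(s) = 2^{ν(s)} κ(s,j) z_j. For demand nodes i and facilities k of A, define

$$h_i=\sqrt{\Gamma/M}\ \max_{Q,\ s\in Q}\kappa(i,s)\hat Z_Q(s),\qquad h_k=\sqrt{M/\Gamma}\ \max_{Q,\ s\in Q}\frac{\kappa(s,k)}{\hat Z_Q(s)} .\tag{10}$$

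Let Ω be the union of the paths. Divide A into pieces: one for each terminal located on Ω, and one for the terminals of each component left by removing Ω. Discard the choice if some piece has more than |A|/2 terminals. Otherwise add pieces to A₁ in order of decreasing size until |A₁| ≥ |A|/3, and let A₂ be the rest. Both sides have size at most 2|A|/3.

If i and k are on opposite sides, a shortest path from i to k contains a vertex s of Ω. Then κ(i,k) = κ(i,s)κ(s,k) ≤ h_i h_k. So we have defined a cut.

Add one more cut to the list. It has an arbitrary balanced partition, h_i = c at demand nodes and h_k = 1/c at facilities. The constant c > 0 is so small that Σ_i z_i c ≤ 1 for every selection. This cut satisfies (7), with Δ empty, when all facilities of A have multiplier zero.

Otherwise, call a facility of A *active* if its multiplier is positive. Its *attraction* at a vertex x is a_k(x) = κ(x,k)z_k. We take M = m(A).

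**Sampling.** Draw r active facilities independently, with probabilities proportional to m, and let R be the set obtained. Let Δ(x) be the set of active facilities whose attraction at x is strictly greater than that of every member of R.

For fixed x, order the active facilities by decreasing attraction. Take the shortest prefix that has at least a fraction ln(2n)/r of their weight. The sample misses this prefix with probability at most 1/(2n). If the sample hits it, then Δ(x) lies in a strictly shorter prefix. By a union bound, we can fix R such that

$$m(\Delta(x))\le M\ln(2n)/r\quad\text{for every vertex } x.$$

Assign each vertex to its most attractive member of R, using the perturbed lengths and then the indices to break ties. If x is assigned to j, then so is every vertex on the canonical path from x to j. These paths therefore form a spanning forest with at most r roots.

Apply Proposition 5, weighting each vertex by the number of terminals of A located there. This gives the paths Q, and we may assume that there is at least one. Let Δ be the union of the sets Δ(x) over their starting vertices x. Then

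$$m(\Delta)\le 42\sqrt r\cdot M\ln(2n)/r\le\delta M,$$

and Δ contains no member of R.

**Labels.** Let F be the set of active facilities outside Δ. Fix a path Q from x to j, and put ψ_k(s) = a_k(s)/a_j(s) for k ∈ F and s ∈ Q. If s lies between s′ and j, then (4) gives

$$a_j(s')=\kappa(s',s)\,a_j(s),\qquad a_k(s')\ge\kappa(s',s)\,a_k(s).$$

So ψ_k is nondecreasing from j towards x. Since k ∉ Δ(x), we have ψ_k(s) ≤ ψ_k(x) ≤ 1. Moreover j ∈ F and ψ_j = 1. Thus Ψ(s) = Σ_{k∈F} ψ_k(s) is nondecreasing and lies in [1,n]. Choose the labels ν(s) = ⌊log₂ Ψ(s)⌋.

**Facilities.** The path Q consists of at most 1 + log₂ n segments on which ν is constant. On such a segment, all the functions a_k(s)/Ẑ_Q(s) = ψ_k(s)2^{−ν(s)} attain their maximum at the same vertex, namely the one nearest x. At that vertex their sum over k ∈ F is less than 2. Summing over segments and paths in (10),

$$\sum_{k\in F}z_kh_k\le\sqrt{M/\Gamma}\cdot 42\sqrt r\cdot 2(1+\log_2n)=\sqrt{\Gamma M}.$$

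**Demand nodes.** By the choice of labels, Ẑ_Q(s) ≤ Σ_{k∈F} a_k(s). So (4) gives κ(i,s)Ẑ_Q(s) ≤ Σ_{k∈F} κ(i,k)z_k. Consequently

$$\sum_{i\in A\cap I}z_ih_i\le\sqrt{\Gamma/M}\sum_{k\in F}\ell_k\le\sqrt{\Gamma M}.$$

Adding the last two bounds proves (7). □

### Proposition 7

*Proof.* Fix a cut C. The difference σ̃^C_{A_C} − σ^C_{A_C} telescopes into the sum of the discrepancies bounded by tests 1 and 2, over all clusters contained in A_C. These clusters occupy at most H + 1 levels. On each level, their allowances sum to at most b^C_{A_C}. Hence

$$\|\tilde\sigma^C_{A_C}-\sigma^C_{A_C}\|_\infty\le(H+1)\,\eta\,b^C_{A_C}.$$

By (8), |ℓ̃_τ − ℓ_τ| ≤ E_τ for every τ. So the value is at least the score.

We maximize the score by dynamic programming. A state consists of:

- a chain of at most H cuts, with a choice of side in each, leading to a cluster A;
- for each cut C of the chain, the sketches of A_C and of A;
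- the budget available to A.

Its value is the largest possible contribution of the terminals of A to the score, or −∞ if the constraints inside A cannot be met.

If A is a single terminal, the state and an option determine both test 2 and the contribution. We enumerate the options.

Otherwise we enumerate a cut of A and the sketch of A for this new cut. We also enumerate the sketches of the two sides, for the new cut and for all cuts of the chain, and a division of the budget. Among the choices that pass test 1, we maximize the sum of the values of the two resulting states. No other constraint or score term links the two sides, so the recursion is exact.

There are (nL)^{O(H(Γ+N))} states and transitions. Since Γ = O(ε⁻¹ log³ n) and N = O(ε⁻⁴ log¹¹ n), the bound follows. □

### Proposition 8

*Proof.* Give each demand node weight 1. Give each facility the least positive integer weight that is at least its exposure. The total weight is at most 2n.

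Build a hierarchy from the top down. At each cluster, apply Proposition 6 to the current selection and switch the facilities of Δ to null. Loads only decrease, so the hypothesis of that proposition remains valid.

The clusters on one level are disjoint. The facilities switched to null therefore have total weight at most δH·2n = εn/2. The final selection is feasible and has value at least V − εn/2. Its multipliers satisfy, for every cut C,

$$\sum_{\tau\in A_C}z_\tau h^C_\tau\le2\sqrt{\Gamma\,m(A_C)}.$$

For each cluster A ⊆ A_C, choose the allowance b_A^C = n⁻¹ Σ_{s∈A} ⌈n z_s h_s^C⌉. Allowances are additive, and

$$\sum_{\tau\in A_C}z_\tau h^C_\tau\le b^C_{A_C}\le 3\sqrt{\Gamma\,m(A_C)}.\tag{11}$$

If b_A^C = 0, use the empty multiset. Otherwise make N independent draws. Each draw returns s ∈ A with probability z_s h_s^C / b_A^C, and returns nothing with the remaining probability. The vector represented by the resulting sketch has expectation σ_A^C.

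The entries of e_s^C lie in [0,1]. By Hoeffding's inequality, some coordinate deviates by more than ηb_A^C/4 with probability at most 2n·exp(−Nη²/8) ≤ 1/2. Fix, for every pair (C,A), a sketch with no such deviation. Both tests then hold, even with η/2 in place of η. We have a certificate.

Since |ℓ̃_τ − ℓ_τ| ≤ E_τ, its score is at least the value of its selection minus 2Σ_τ E_τ. By (11),

$$2\sum_\tau E_\tau\le2(H+1)\eta\sum_C\bigl(b^C_{A_C}\bigr)^2\le 2(H+1)\eta\cdot9\Gamma\cdot 2nH=\frac{\varepsilon n}{2}.\qquad\square$$

### Theorem 2

*Proof.* It suffices to obtain an error O(εD) and then rescale ε. By Proposition 3(b), we may assume that θ and 1/θ are moderate.

For a Euclidean instance, draw all segments between terminals and put a vertex at each crossing. This planar network has O(n⁴) vertices and preserves the distances between terminals. Round its lengths so that no distance changes by more than ε/θ. For any design, apply Proposition 1 in the rounded network, with q equal to the equilibrium for the exact distances. It shows that the throughput changes by O(εD).

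Compute λ⁰ from the convex program (3) and build the scaling problem of Section 2.2, for which L is moderate. Apply Theorem 1 with W = 5D. By Proposition 4(b), the selection found has value at least OPT − 17εD. By Proposition 4(a), its rates form a feasible design with at least that throughput.

It remains to account for precision. All nonzero multipliers, kernel entries and cut numbers have logarithms of moderate absolute value. A moderate number of bits therefore gives these quantities, and λ⁰, to any required accuracy of the form exp(−(nU/ε)^{O(1)}). The certificate of Proposition 8 passes its tests with a factor two to spare, so rounding does not exclude it. The effect of rounding on the inequalities of Propositions 4 and 7 can be made smaller than εD. Costs are handled exactly. □

### Theorem 3

*Proof.* There is a constant c₀ > 0 for which the following is NP-hard [Petrank, 1994]. Given a graph and an integer k, distinguish the case where k vertices cover all edges from the case where any k vertices miss at least a fraction c₀ of the edges.

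Number the vertices 1, 2, …, and place site v at P_v = (v, v², v³). For an edge f = {a,b}, consider

$$\pi_f(v)=(v-a)^2(v-b)^2\bigl(v^2+2(a+b)v+3(a+b)^2-2ab+1\bigr).$$

The coefficients of v⁶, v⁵ and v⁴ are 1, 0 and 1. Matching those of v³, v² and v gives a point O_f, with polynomially bounded half-integer coordinates, and a radius R_f such that

$$\|P_v-O_f\|^2=R_f^2+\pi_f(v).$$

We have π_f(v) ≥ 1 at all positive integers other than a and b. So the sites a and b are at distance R_f from O_f, and all other sites are at distance at least R_f + 5ζ, for an inverse polynomial ζ > 0 common to all edges.

Take α = 1 and β = 0. At each O_f place a demand node and a competitor. All demands are equal, and their total D is a sufficiently small inverse polynomial. Since 1/μ ≤ w ≤ 1/(μ − D), the rate of competitor f can be chosen so that its delay always lies in [R_f + 2ζ, R_f + 3ζ].

Take c_f = 1 and B = k + 1/2, so that at most k sites open. Take c_μ small enough for k sites to have delay at most ζ and balking probability at most c₀/10 at any load. All data can be chosen polynomially bounded.

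For any edge f′ with an endpoint a′,

$$\|O_f-O_{f'}\|+R_{f'}\ge\|O_f-P_{a'}\|\ge R_f .$$

So every competitor has disutility at least R_f + 2ζ for the users at O_f.

If a vertex cover is opened with the rates above, these users have a site of disutility at most R_f + ζ. In any design that opens neither endpoint of f, every open site has disutility at least R_f + 5ζ, while competitor f has disutility at most R_f + 3ζ.

For Wardrop users, OPT is thus at least (1 − c₀/10)D in the first case and at most (1 − c₀)D in the second. For logit users, a polynomially large θ with ne^{−θζ} ≤ c₀/10 changes each bound by at most c₀D/10. The throughput of a given design can be estimated in polynomial time from (3). So ε₀ = c₀/2 suffices. □

### Corollary 1

*Proof.* Add the mode to each option of a site. Its fee enters the multiplier, its costs enter the cost, and its margin multiplies the reward. Rewards remain nondecreasing and 1-Lipschitz in the load.

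Regard the outside option as one more facility, numbered 0, with zero delay and with disutility t_{i0} for node i. The proofs of Propositions 1–3 do not use planarity, and they still apply.

Facility 0 is not made a terminal of the scaling problem. Instead, include e^{−θt_{i0}} in Z_i⁰, and give the option z_i the target d_i − z_i e^{−θt_{i0}}. The residual of node i is then the error in its complete row sum, including the flow to facility 0. The proof of Proposition 4 goes through, with q₀ = X₀(p) in part (a). The proof of Theorem 2 is unchanged. □

### Corollary 2

*Proof.* The terminals are the demand nodes and the sites. Each site has a null option with target and reward zero. Its other options have multiplier 1, the cost of the site, and equal target and reward q. An option of node i is a guess Z ≥ 0 of Z_i, with multiplier z_i = d_i/(Z + o_i), target z_i Z, and zero reward and cost.

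The guesses q and Z range over zero and a geometric grid of ratio e^ε. All positive loads and attractions have logarithms of moderate absolute value, so grids of moderate size cover them.

For any selection, the demand actually captured at node i satisfies

$$\frac{d_iZ_i}{Z_i+o_i}\ge z_i\min(Z,Z_i)\ge\ell_i-|\ell_i-q_i| .$$

The terms of the sites in (5) sum to at most Σ_j ℓ_j = Σ_i ℓ_i. So the captured demand is at least the value of the selection.

Conversely, rounding an optimal solution to the grids changes each flow and each target by a factor e^{±O(ε)}. This gives a feasible selection of value (1 − O(ε))OPT and exposure O(OPT). If OPT > 0, then |log OPT| is moderate. Apply Theorem 1 for every power of two W in the corresponding range, keep the best solution, and rescale ε. Precision is handled as in the proof of Theorem 2. □
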